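# Limit Sets and Number of Stationary Points of Sample Average Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

Ralph and Xu proved, under piecewise continuity and error bound conditions, that stationary points of the sample average approximation (SAA) of a nonconvex two-stage program approach a relaxed stationary set exponentially fast. This paper studies which part of that set is reached, and by how many points. For $C^2$ data satisfying linear independence, boundedness and moment conditions, SAA local minimizers converge exponentially to a subset determined by a first-stage curvature condition. The main result concerns semialgebraic $C^2$ data with compact support, a compact polyhedral first-stage set, and a bounded second stage that satisfies a constraint qualification and is almost surely nondegenerate. For almost every perturbation $b^Tx+\gamma\|x\|^2/2$ of the cost, the number of isolated SAA stationary points in a region has an explicit exponential upper bound. The exponent is attained wherever the second stage satisfies a branching condition. An analogous formula holds for local minimizers under linear independence and uniform integrability. If branching holds throughout the limit set, convergence takes place in the Hausdorff distance, and all but an exponentially small fraction of the isolated points lie near the maximizers of the exponent.

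*Key words:* sample average approximation; stochastic generalized equation; second-order conditions; semialgebraic sets

*MSC subject classification:* Primary: 90C15; secondary: 90C31, 49J53

## 1. Introduction.

This paper is concerned with the two-stage stochastic program

$$\min_{x\in X,\;y(\cdot)}\ \mathbb E[f(x,y(\xi),\xi)]\quad\text{s.t.}\quad g(x,y(\xi),\xi)\le0,\ \ h(x,y(\xi),\xi)=0\ \ \text{a.s.}\tag{1}$$

Here $X\subset\mathbb R^m$ is nonempty, closed and convex, the random vector $\xi$ has law $P$ and support $\Xi$, and $f,g,h$ are continuously differentiable but need not be convex. Given an i.i.d. sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) is

$$\min_{x\in X,\;y^1,\dots,y^N}\ \frac1N\sum_{i=1}^Nf(x,y^i,\xi^i)\quad\text{s.t.}\quad g(x,y^i,\xi^i)\le0,\ \ h(x,y^i,\xi^i)=0,\ \ i=1,\dots,N.\tag{2}$$

Let $L=f+\lambda^Th+\mu^Tg$. Denote by $\mathcal K(x,\xi)$ the set of Karush–Kuhn–Tucker (KKT) triples $z=(y,\lambda,\mu)$ of the second-stage problem, and put $G(x,z,\xi)=\nabla_xL$. A *stationary point* of (2) is a tuple $(x,z^1,\dots,z^N)$ with $x\in X$ and

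$$0\in\frac1N\sum_{i=1}^NG(x,z^i,\xi^i)+\mathcal N_X(x),\qquad z^i\in\mathcal K(x,\xi^i),\quad i=1,\dots,N.\tag{3}$$

Ralph and Xu [12] introduced the relaxed stationary set

$$X^\#=\{x\in X:\ 0\in\mathbb E[\operatorname{conv}G(x,\mathcal K(x,\xi),\xi)]+\mathcal N_X(x)\}.$$

Their main result [12, Theorem 6.2] states that bounded first-stage components $x^N$ of stationary points satisfy

$$\operatorname{Prob}\{d(x^N,X^\#)\ge\epsilon\}\le c(\epsilon)e^{-\beta(\epsilon)N}.\tag{4}$$

Besides boundedness, qualification and moment conditions, it requires stochastic piecewise continuity, piecewise Hölder continuity and an error bound.

When the second stage has several KKT points, $X^\#$ often has interior points. The bound (4) does not say whether all of $X^\#$ is approached, whether local minimizers approach a smaller set, or where most stationary points lie. Our contributions address these three questions.

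(a) If the data are $C^2$, the second stage satisfies the linear independence constraint qualification (LICQ), and boundedness and moment conditions hold, then local minimizers of (2) satisfy (4) with a subset of $X^\#$ (Theorem 6.1). Ralph and Xu [12, §6.4] suggest imposing second-order conditions on the second stage. Our subset also involves curvature in the first stage, and it can be strictly smaller than theirs. The same proof gives (4) without the continuity and error bound hypotheses.

(b) Our main result, Theorem 6.2, refines (4) to a count. Suppose that the data are semialgebraic and $C^2$, that $X$ is a compact polyhedron, and that $\Xi$ is compact. Suppose also that the second stage is feasible and bounded, satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ), and is almost surely nondegenerate at each $x$. Then, for almost every perturbation $b^Tx+\gamma\|x\|^2/2$ of $f$, the number of isolated stationary points near $x$ grows with exponent at most

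$$\sigma_1(x)=\inf_{u\in\mathcal T_X(x)}\mathbb E\Big[\log\sum_{z\in\mathcal K(x,\xi)}e^{u^TG(x,z,\xi)}\Big],$$

computed for the perturbed problem. This function is nonnegative on $X^\#$ and equals $-\infty$ elsewhere. The exponent is attained at *branching* points. In the interior of $X$, these are the points at which the differences of $G$ between coexisting KKT triples span $\mathbb R^m$. Under LICQ and a uniform integrability condition, a second formula counts local minimizers.

(c) In the setting of (b), suppose that every point of the limit set is branching. Then (4) holds for the Hausdorff distance, so the limit sets cannot be reduced. Moreover, a uniformly chosen isolated stationary point satisfies (4) with $X^\#$ replaced by $\operatorname{argmax}\sigma_1$ (Corollary 6.1).

Other work related to [12] has mostly concerned stability and uniform laws; see Shapiro and Xu [14] and Liu et al. [8]. Chen et al. [4] obtain exponential rates when second-stage solutions are regular. Tian and Royset show that uniform laws for subdifferentials fail in general [17] and hold for definable functions [18]. Le [7] proves one-sided stability of set-valued generalized equations under weak convergence. Our §3 uses the same kind of compactness argument, and we claim no new method there.

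For smooth one-stage problems, Mei et al. [10] match nondegenerate empirical and population critical points. Wang et al. [20] show that benign population landscapes need not survive sampling in the nonsmooth case. The closest precedent for (b) is in statistical physics. Rosinberg and Munakata [13] calculate the exponential number of metastable states of a mean-field model with one scalar coupling variable, and find that the exponent vanishes along the hysteresis loop. The form of $\sigma_1$ is familiar from such calculations. To our knowledge, (b), (c) and the curvature condition in (a) have not been proved for two-stage programs.

The main difficulty is to produce exact solutions of (3). An argument of Shapley–Folkman type (Starr [16]) leaves a residual of order $1/N$. Removing it requires a step of order $1/N$ in $x$, which is also the typical distance to a point where a KKT branch of some scenario ends. We show that, for any fixed $K$, a positive proportion of the balls of radius $K/N$ avoid all such points. The upper bound is an area formula argument in the spirit of the Kac–Rice method (see Auffinger et al. [1]).

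Section 2 collects preliminaries. Sections 3 and 4 treat the location and the number of solutions of general equations of the form (3). Section 5 develops optimality conditions, and §6 contains the main results. Two longer proofs are in the appendix.

## 2. Preliminaries.

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal B$ for the closed unit ball, $\mathbb H$ for the Hausdorff distance, and $\operatorname{ri}$ for relative interior. We put $\langle U,S\rangle=\operatorname{tr}(U^TS)$ and $\operatorname{ent}(t)=-t\log t-(1-t)\log(1-t)$.

Expectations of sets are Aumann integrals [2]. The expectation of an integrably bounded random compact convex set is compact and convex, and its support function is the expected support function.

A statement holds *with overwhelming probability* (w.o.p.) if it holds on an event of probability at least $1-ce^{-\beta N}$, where $c,\beta>0$ do not depend on $N$. It suffices to check this for large $N$. We use the inequalities of Cramér and Hoeffding [5], and the following inequality of McDiarmid [9]. If a function of $N$ independent variables changes by at most $a$ when one variable is changed, then it falls $t$ below its mean with probability at most $\exp(-2t^2/(Na^2))$.

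### 2.1. Tangent and normal cones.

Let $\mathcal T_X(x)$ and $\mathcal N_X(x)$ be the tangent and normal cones. Let $V(x)$ be the set of $d$ such that $x'+td\in X$ for all $(x',t)\in X\times\mathbb R$ near $(x,0)$. If $d\in V(x)$, then $d\in V(x')$ for all $x'\in X$ near $x$.

Suppose that $X$ is polyhedral and $x\in\operatorname{ri}F$ for a face $F$. Then $V(x)$ is the subspace $V$ parallel to $F$, the two cones depend only on $F$, and $\mathcal N_X(x)$ spans $V^\perp$. For $x'\in X$ near $x$ we have $\mathcal T_X(x')\supset\mathcal T_X(x)$. If also $x'\notin F$, then $\mathcal N_X(x')$ lies in the relative boundary of $\mathcal N_X(x)$.

### 2.2. Semialgebraic families.

A family of sets or maps is *semialgebraic* if it is semialgebraic jointly with its parameter. The constants in the next lemma depend on the family but not on the parameter.

**Lemma 2.1.**

(i) *The sets of a semialgebraic family can be partitioned into a bounded number of connected $C^1$ manifolds, drawn from finitely many semialgebraic families. In particular, they have boundedly many isolated points.*

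(ii) *A semialgebraic map is continuous outside a closed set of lower dimension. A semialgebraic $C^1$ map from a manifold to $\mathbb R^k$ has a null set of critical values.*

(iii) *For a semialgebraic family of subsets $E$ of a fixed ball, $\operatorname{vol}(E+\delta\mathcal B)\le\operatorname{vol}E+C\delta$ for $0<\delta\le1$.*

(iv) *For a semialgebraic family of $C^1$ maps $\Psi$ from $k$-dimensional manifolds $Y$ to $\mathbb R^k$, we have $\int_Y|d\Psi_1\wedge\dots\wedge d\Psi_k|\le C\operatorname{vol}\Psi(Y)$.*

Parts (i) and (ii) are standard [3, 19]. For (iii), the boundary of $E$ lies in the zero set of a nonzero polynomial of bounded degree. By Wongkew [21], the $\delta$-neighborhood of that zero set has volume at most $C\delta$ in a fixed ball. Part (iv) follows from the area formula, because (i) bounds the number of regular preimages of a point.

## 3. Sample average approximation of stochastic generalized equations.

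In this section and the next, $\mathcal K$ is any mapping with closed graph and $G$ is any continuous function. Fix a compact set $\mathcal X\subset X$, and let $\Gamma$ be the graph of $\mathcal K$ over $\mathcal X\times\Xi$. For each $d\in\mathbb R^m$, let $q(\cdot\,;d):\Gamma\to[-\infty,\infty)$ be upper semicontinuous.

A *solution pair* $(x,\nu)$ consists of $x\in\mathcal X$ and a probability measure $\nu$ on $\{(\xi,z):\xi\in\Xi,\ z\in\mathcal K(x,\xi)\}$ such that

$$0\in\int G(x,z,\xi)\,d\nu+\mathcal N_X(x),\qquad\int q(x,z,\xi;d)\,d\nu\ge0\quad\forall d\in V(x).\tag{5}$$

Let $\mathcal M$ be the set of solution pairs whose $\xi$-marginal is $P$. A *sample solution pair* is one with $\nu=N^{-1}\sum_i\delta_{(\xi^i,z^i)}$. For $q=0$, these correspond to the solutions of (3) with $x\in\mathcal X$. We give pairs the sum of the Euclidean and Prokhorov distances.

**Assumption 3.1.** *There is a measurable $\eta\ge0$, with $\mathbb E[e^{t\eta(\xi)}]<\infty$ for some $t>0$, such that:*

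(a) *$\|G\|\le\eta(\xi)$ and $q(\cdot\,;d)\le\eta(\xi)\|d\|^2$ on $\Gamma$;*

(b) *for every $x\in\mathcal X$ and almost all $\xi$, there is a constant $C$ such that $\|z\|\le C+\eta(\xi')$ for all $(x',z,\xi')\in\Gamma$ with $(x',\xi')$ near $(x,\xi)$.*

**Theorem 3.1.** *Under Assumption 3.1, $\mathcal M$ is compact. For every $\epsilon>0$, w.o.p. all sample solution pairs are within $\epsilon$ of $\mathcal M$.*

**Proof.** Let $\phi_1,\phi_2,\dots$ be bounded continuous functions that determine weak convergence on $\Xi$. Call a probability measure $Q$ *$k$-close* if, for $l=1,\dots,k$,

$$\Big|\int\phi_l\,d(Q-P)\Big|\le\frac1k,\qquad\int_{\{\eta>l\}}\eta\,dQ\le\int_{\{\eta>l\}}\eta\,dP+\frac1k.$$

The measure $P$ is $k$-close, and for fixed $k$ the empirical measure is $k$-close w.o.p. Both assertions therefore follow from this claim: any sequence of solution pairs $(x_k,\nu_k)$ with $k$-close marginals $P_k$ has a subsequence converging to an element of $\mathcal M$.

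We may assume that $x_k\to x$. The $P_k$ converge weakly to $P$, and $\lim_l\limsup_k\int_{\{\eta>l\}}\eta\,dP_k=0$. Given $t>0$, choose a compact set of $P$-measure greater than $1-t$ whose points satisfy Assumption 3.1(b) at $x$. By compactness, it has an open neighborhood $O$ in $\Xi$ for which one constant $C$ works. Hence, for large $k$,

$$\nu_k\{\|z\|>C+l\}\le P_k(\Xi\setminus O)+P_k\{\eta>l\}.$$

Since $\limsup_kP_k(\Xi\setminus O)<t$, the sequence is tight. Pass to a weak limit $\nu$.

The marginal of $\nu$ is $P$, and $\delta_x\otimes\nu$ is concentrated on the closed set $\Gamma$. Continuity and uniform integrability give $\int G\,d\nu_k\to\int G\,d\nu$. As $\mathcal N_X$ has closed graph, the first condition in (5) passes to the limit.

If $d\in V(x)$, then $d\in V(x_k)$ for large $k$. Apply the portmanteau theorem to $\min\{q,l\}$ and let $l\to\infty$, using Assumption 3.1(a). This gives $\int q\,d\nu\ge\limsup_k\int q\,d\nu_k\ge0$. □

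## 4. Number of solutions of semialgebraic generalized equations.

The following assumption is in force throughout this section.

**Assumption 4.1.** *$X$ is a compact polyhedron and $\Xi$ is compact. The mapping $\mathcal K$ is semialgebraic and bounded on $X\times\Xi$, and $G$ is semialgebraic and $C^1$. A semialgebraic submapping $\mathcal R\subset\mathcal K$ is given with the following property. If $z\in\mathcal R(x,\xi)$, then near $(x,z)$ the graphs of $\mathcal K(\cdot,\xi)$ and $\mathcal R(\cdot,\xi)$ both coincide with the graph of a $C^1$ function $z(\cdot)$ on a neighborhood of $x$ in $\mathbb R^m$.*

We call $z(\cdot)$ a *branch*, and we write $S(x,z,\xi)$ for the derivative of $G(\cdot,z(\cdot),\xi)$ at $x$. By Lemma 2.1(i), the sets $\mathcal R(x,\xi)$ have at most $J$ elements, for some constant $J$. A solution of (3) is *isolated* if it is an isolated point of the set of all solutions. For $\theta=(b,\gamma)\in\mathbb R^{m+1}$, put $G_\theta=G+b+\gamma x$.

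### 4.1. An upper bound.

**Proposition 4.1.** *Suppose that, for every $x\in X$, $\mathcal K(x,\xi)=\mathcal R(x,\xi)$ almost surely. Let $B\subset\mathbb R^m$ and $\Theta\subset\mathbb R^{m+1}$ be balls. Let $\psi$ be an extended real-valued semialgebraic function on the graph of $\mathcal K$, bounded above over $X\times\Xi$. Let $\phi$ be bounded and measurable, with*

$$\sum_{z\in\mathcal R(x,\xi)}e^{\psi(x,z,\xi)}\le e^{\phi(\xi)}\qquad\forall x\in B\cap X,\ \xi\in\Xi.$$

*Let $n_N(\theta)$ be the number of isolated solutions of (3), with $G_\theta$ in place of $G$, such that $x\in B$ and $\sum_i\psi(x,z^i,\xi^i)\ge0$. If $\alpha>\mathbb E[\phi]$, then for almost every $\theta\in\Theta$ we have $n_N(\theta)\le e^{\alpha N}$ w.o.p.*

The proof is in the appendix.

### 4.2. Existence of exponentially many exact solutions.

Fix a face $F$ of $X$, with parallel subspace $V$ and normal cone $\mathcal N$. Let $\Pi$ be the orthogonal projection onto $V$. Volume on $F$ means Lebesgue measure on its affine hull, or the unit mass if $F$ is a vertex.

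**Proposition 4.2.** *Let $\mathcal R'\subset\mathcal R$ be semialgebraic, and let $A\subset\operatorname{ri}F$ be a Borel set of positive volume. Suppose that, for each $x\in A$, the set $\mathcal R'(x,\xi)$ is almost surely nonempty and carries a probability vector $\pi(z\mid x,\xi)$, jointly Borel in its arguments. Write $\mathbb E_x^\pi$ for expectation over $\xi$ and $z$. Assume that, for all $x\in A$:*

(a) *$-\mathbb E^\pi_x[G]\in\operatorname{ri}\mathcal N$;*

(b) *$\mathbb E[\max_{z\in\mathcal R'(x,\xi)}u^TG]>0$ for all nonzero $u\in V$;*

(c) *$M(x):=\mathbb E_x^\pi[\Pi S|_V]$ exists and is invertible on $V$;*

(d) *$H(x):=\mathbb E^\pi_x[-\log\pi]>\alpha$.*

*Then w.o.p. (3) has more than $e^{\alpha N}$ isolated solutions such that $x\in\operatorname{ri}F$, $d(x,A)=O(1/N)$, all $z^i\in\mathcal R'(x,\xi^i)$, and $-N^{-1}\sum_iG(x,z^i,\xi^i)\in\operatorname{ri}\mathcal N$. If $M(x)$ is symmetric and positive definite for all $x\in A$, we may also require $N^{-1}\sum_iS(x,z^i,\xi^i)$ to be positive definite on $V$.*

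The proof is in the appendix. Branches may end, and $S$ may be unbounded near their ends.

## 5. Optimality conditions.

We return to problem (1). In this section $f,g,h$ are $C^2$.

### 5.1. Second-order necessary conditions.

For $z\in\mathcal K(x,\xi)$ with active set $I$, define

$$q(x,z,\xi;d)=\inf_v\big\{(d,v)^T\nabla^2L\,(d,v):\ \nabla h\,(d,v)=0,\ \nabla g_I\,(d,v)=0\big\},\tag{6}$$

where the derivatives are taken in $(x,y)$. We call $v$ *admissible* if it satisfies the constraints in (6).

**Lemma 5.1.** *Suppose that LICQ with respect to $y$ holds at every second-stage feasible point, for all $(x,\xi)\in\mathcal X\times\Xi$.*

(i) *The function $q(\cdot\,;d)$ is upper semicontinuous on $\Gamma$. On each compact subset of $\Gamma$ it is at most $C\|d\|^2$.*

(ii) *Every local minimizer of (2) with $x\in\mathcal X$, together with its unique multipliers, defines a sample solution pair of (5).*

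**Proof.** *Part* (i). Near a given point of $\Gamma$, the active sets are contained in $I$ and $\nabla_y(h,g_I)$ has full row rank. An admissible $v$ therefore extends continuously to solutions of the equations indexed by $I$ at nearby points. These solutions are admissible there, which gives upper semicontinuity. Taking least-norm solutions gives the bound.

*Part* (ii). Each $y^i$ is a local minimizer of its second-stage problem, so it has unique multipliers. Suppose that $x+td\in X$ for small $t\ge0$, and let $v^i$ be admissible for scenario $i$. The implicit function theorem gives $C^2$ curves $y^i(t)$ through $y^i$, with derivative $v^i$, such that the equalities and active inequalities vanish at $(x+td,y^i(t))$.

Along these curves the objective equals the average of the Lagrangians with fixed multipliers. Since $\nabla_yL=0$, its first two derivatives at $t=0$ are the averages of $d^TG$ and of $(d,v^i)^T\nabla^2L\,(d,v^i)$. The first is nonnegative, which gives (3). If $d\in V(x)$, both signs of $t$ are feasible, so the second is nonnegative too. Now minimize over each $v^i$. □

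### 5.2. Nondegenerate KKT points.

A KKT triple is *nondegenerate* if LICQ and strict complementarity hold and $\nabla^2_{yy}L$ is nonsingular on $\ker\nabla_y(h,g_I)$. Let $\mathcal R_1(x,\xi)$ be the set of these triples. Let $\mathcal R_2(x,\xi)$ be the subset for which the restricted Hessian is positive definite.

At a nondegenerate triple the active set is locally constant and the KKT equations have a nonsingular Jacobian (cf. Fiacco [6]). Thus $\mathcal R_1$ has the branch property of Assumption 4.1, and membership in $\mathcal R_2$ is locally constant along branches. Along a branch, $f$ has gradient $G$ and Hessian $S$, so $S$ is symmetric.

**Lemma 5.2.**

(i) *We have $q(\cdot\,;d)=d^TSd$ on $\mathcal R_2$, and $q(\cdot\,;d)=-\infty$ on $\mathcal R_1\setminus\mathcal R_2$.*

(ii) *Let $X$ be polyhedral. Suppose that a stationary point has all $z^i\in\mathcal R_2(x,\xi^i)$, that $-N^{-1}\sum_iG\in\operatorname{ri}\mathcal N_X(x)$, and that $N^{-1}\sum_iS$ is positive definite on $V(x)$. Then it is a strict local minimizer of (2).*

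**Proof.** The admissible vectors are $v=\nabla y(x)d+v'$ with $v'\in\ker\nabla_y(h,g_I)$. Differentiating $\nabla_yL=0$ along the branch shows that the cross term in the quadratic form vanishes. Hence

$$(d,v)^T\nabla^2L\,(d,v)=d^TSd+v'^T\nabla^2_{yy}L\,v'.$$

This proves (i). In (ii), strict complementarity makes the critical cone of (2) equal to the subspace where $d\in V(x)$ and every $v^i$ is admissible. The identity then gives the second-order sufficient condition [11, Chapter 12]. □

## 6. Convergence of stationary points.

Let $X_1=X^\#\cap\mathcal X$. Let $X_2$ be the set of $x\in\mathcal X$ for which (5), with $q$ given by (6), holds for some $\nu$ with marginal $P$. Conditioning on $\xi$ shows that $\int G\,d\nu\in\mathbb E[\operatorname{conv}G(x,\mathcal K(x,\xi),\xi)]$. The first condition in (5) therefore implies $x\in X_1$, and in particular $X_2\subset X_1$.

### 6.1. Exponential convergence to the limit sets.

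**Theorem 6.1.** *Let $\epsilon>0$.*

(i) *If Assumption 3.1 holds with $q=0$, then w.o.p. every stationary point of (2) with $x\in\mathcal X$ satisfies $d(x,X_1)<\epsilon$.*

(ii) *Suppose that the data are $C^2$, LICQ holds as in Lemma 5.1, and Assumption 3.1 holds with $q$ given by (6). Then w.o.p. every local minimizer of (2) with $x\in\mathcal X$ satisfies $d(x,X_2)<\epsilon$.*

**Proof.** Apply Theorem 3.1, using Lemma 5.1 for (ii). □

Part (i) contains [12, Theorem 6.2]. The hypotheses there place $x^N$ in a compact set and bound the second-stage stationary points locally. They also bound the multipliers and $G$ by a variable with a finite exponential moment. Hence they imply Assumption 3.1.

### 6.2. Number and distribution of stationary points.

From now on $\mathcal X=X$. The index $k=1$ refers to stationary points, and $k=2$ refers to local minimizers.

**Assumption 6.1.**

(a) *$X$ is a compact polyhedron, $\Xi$ is compact, and $f,g,h$ are semialgebraic and $C^2$. Over $X\times\Xi$, the second-stage feasible sets are nonempty and uniformly bounded, and MFCQ holds at all their points.*

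(b) *For every $x\in X$, almost surely all triples in $\mathcal K(x,\xi)$ are nondegenerate.*

(c) *When $k=2$, LICQ holds in place of MFCQ, and the variables $\max_{z\in\mathcal R_2(x,\xi)}\|S\|$, $x\in X$, are uniformly integrable.*

By MFCQ and compactness, $\mathcal K$ is nonempty-valued and bounded on $X\times\Xi$. Thus Assumption 3.1 holds with constant $\eta$, and Assumption 4.1 holds with $\mathcal R=\mathcal R_1$. The set $\mathcal R_2(x,\xi)$ is almost surely nonempty, since it contains the global minimizers. The set $X_k$ is nonempty by Theorem 6.1, because (2) has a global minimizer.

For $\theta=(b,\gamma)$, we replace $f$ by $f+b^Tx+\gamma\|x\|^2/2$. This leaves $\mathcal K$ and $\mathcal R_k$ unchanged. It turns $G$, $S$ and $q$ into $G_\theta$, $S_\theta=S+\gamma I$ and $q_\theta=q+\gamma\|d\|^2$. Below, problem (2) and the sets $X_k$ refer to the perturbed cost. Define

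$$W_1(x)=\mathcal T_X(x)\times\{0\},\qquad W_2(x)=\mathcal T_X(x)\times\{U\succeq0:\operatorname{range}U\subset V(x)\},$$

and, for $w=(u,U)$,

$$\Lambda_k(x,w;\theta)=\mathbb E\Big[\log\sum_{z\in\mathcal R_k(x,\xi)}e^{u^TG_\theta+\langle U,S_\theta\rangle}\Big],\qquad\sigma_k(x;\theta)=\inf_{w\in W_k(x)}\Lambda_k(x,w;\theta).\tag{7}$$

Also let $\Lambda_k^\infty(x,w;\theta)=\mathbb E[\max_{z\in\mathcal R_k(x,\xi)}(u^TG_\theta+\langle U,S_\theta\rangle)]$. For $k=1$ we always take $U=0$.

**Lemma 6.1.** *Under Assumption 6.1, $\Lambda_k$ and $\Lambda_k^\infty$ are finite and jointly continuous. The function $\sigma_k(\cdot\,;\theta)$ is upper semicontinuous on $X$, nonnegative on $X_k$, and equal to $-\infty$ elsewhere.*

**Proof.** Fix $x$, and fix $\xi$ with $\mathcal K(x,\xi)=\mathcal R_1(x,\xi)$. As $\mathcal K$ is bounded and has closed graph, for $x'$ near $x$ the set $\mathcal K(x',\xi)$ consists exactly of the continuations of these triples. So the integrands are almost surely continuous at $x$. Continuity of the expectations follows from boundedness if $k=1$, and from uniform integrability if $k=2$. Since $W_k(x')\supset W_k(x)$ for $x'$ near $x$, the function $\sigma_k$ is upper semicontinuous.

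We have $\Lambda_k^\infty\le\Lambda_k\le\Lambda^\infty_k+\log J$. By homogeneity, $\sigma_k\ge0$ if $\Lambda_k^\infty\ge0$ on $W_k(x)$, and $\sigma_k=-\infty$ otherwise.

Now $\Lambda_k^\infty$ is the support function of the compact convex set of means $\int(G_\theta,S_\theta)\,d\nu$, where $\nu$ has marginal $P$ and is carried by $\mathcal R_k$. (The second component is omitted for $k=1$.) By separation, it is nonnegative on $W_k(x)$ exactly when this set meets the dual cone of $W_k(x)$. That is the condition $x\in X_k$. For $k=2$ we use Lemma 5.2(i) here, noting that (5) with $d=0$ forces $\nu$ to be carried by $\mathcal R_2$. □

**Definition 6.1.** A point $x\in X$ is *$k$-branching* if, for every nonzero $u\in V(x)$, the function $u^TG$ is nonconstant on $\mathcal R_k(x,\xi)$ with positive probability. The set $X_k^\circ$ of these points does not depend on $\theta$.

Let $n_1^N(A)$ be the number of isolated stationary points of (2) with $x\in A$. Let $n_2^N(A)$ be the number of those that are local minimizers.

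**Theorem 6.2 (Main Result).** *Let $k\in\{1,2\}$ and let Assumption 6.1 hold. For Lebesgue almost every $\theta$, the following statements hold for all $\alpha\in\mathbb R$.*

(i) *If $A\subset X$ is compact and $\alpha>\sup_{A}\sigma_k(\cdot\,;\theta)$, then $n_k^N(A)\le e^{\alpha N}$ w.o.p.*

(ii) *If $A\subset\mathbb R^m$ is open and $\alpha<\sup_{A\cap X^\circ_k}\sigma_k(\cdot\,;\theta)$, then $n_k^N(A)>e^{\alpha N}$ w.o.p.*

**Proof.** *Part* (i). Fix a rational $\alpha'$ and a pair $(\bar x,\bar\theta)$ with $\sigma_k(\bar x;\bar\theta)<\alpha'$. Choose $w=(u,U)\in W_k(\bar x)$ with $\Lambda_k(\bar x,w;\bar\theta)<\alpha'$. Write $U=\sum_{l=1}^md_ld_l^T$ with $d_l\in V(\bar x)$. For open balls $B$ and $\Theta$ centered at $\bar x$ and $\bar\theta$, put

$$\psi=\sup_{\theta\in\Theta}\Big(u^TG_\theta+\sum_{l=1}^mq_\theta(\cdot\,;d_l)\Big),\qquad\phi(\xi)=\max\Big\{-R,\ \sup_{x\in B\cap X}\log\sum_{z\in\mathcal R_1(x,\xi)}e^{\psi}\Big\}.$$

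The sum over $l$ is omitted if $k=1$. The function $\psi$ is semialgebraic and bounded above.

If $B$ is small, then $u\in\mathcal T_X(x)$ and $d_l\in V(x)$ for $x\in B\cap X$. By (3) and Lemma 5.1(ii), every point counted by $n^N_k(B)$ then has $\sum_i\psi(x,z^i,\xi^i)\ge0$, for any $\theta\in\Theta$.

As the balls shrink and $R\to\infty$, the function $\phi$ decreases almost surely to the integrand of $\Lambda_k(\bar x,w;\bar\theta)$. This follows from Lemma 5.2(i) and the proof of Lemma 6.1. We can therefore arrange that $\mathbb E[\phi]<\alpha'$. By Proposition 4.1, for almost every $\theta\in\Theta$ we have $n_k^N(B)\le e^{\alpha'N}$ w.o.p.

Countably many such products $B\times\Theta$ cover $\{\sigma_k<\alpha'\}$. Discard the corresponding null sets, for all rational $\alpha'$. Given $A$ and $\alpha$, choose $\alpha'$ strictly between $\sup_A\sigma_k$ and $\alpha$, and cover $A$ by finitely many of the balls. This proves (i).

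*Part* (ii). Call $(x,\theta)$ *strict* if $\Lambda_k^\infty(x,w;\theta)>0$ for all nonzero $w\in W_k(x)$. Let $x$ range over the relative interior of a face $F$, so that $W_k(x)$ is constant. By Lemma 6.1, the strict pairs form a relatively open set on which $\Lambda_k$ is locally uniformly coercive in $w$. On this set $\sigma_k$ is continuous, the infimum in (7) is attained, and the least-norm minimizer is Borel.

Fix $n_F\in\operatorname{ri}\mathcal N$ for each face. For given $x$, we may parametrize $\theta$ by $p=b+\gamma x$ and $\gamma$.

*Step 1: every $x\in X_k^\circ$ belongs to a strict pair.* By branching, $\Pi\,\mathbb E[\operatorname{conv}G(x,\mathcal R_k(x,\xi),\xi)]$ has positive width in every direction of $V$. It therefore has an interior point $-p_0$ in $V$. Take $p=p_0-tn_F$.

Decompose $u\in\mathcal T_X(x)$ as $u_1+u_2\in V\oplus V^\perp$. Since $n_F$ is interior to $\mathcal N$ in $V^\perp$, we have $-n_F^Tu\ge c\|u_2\|$ for some $c>0$. So, for constants $c',C>0$ independent of $t$,

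$$\mathbb E\big[\max_{z\in\mathcal R_k}u^T(G+p)\big]\ge c'\|u_1\|+(tc-C)\|u_2\|.$$

Take $t$ large. If $k=2$, also take $\gamma>\mathbb E[\max_{\mathcal R_2}\|S\|]$. The resulting pair is strict.

*Step 2: reduction to strict pairs.* It suffices to treat rational $\alpha$ and open balls $A$ with rational center and radius. For $x\in A\cap X^\circ_k$, let

$$C_x=\{\theta:(x,\theta)\text{ is strict and }\sigma_k(x;\theta)>\alpha\}.$$

This set is open and convex, since $\Lambda^\infty_k$ is affine and $\sigma_k$ is concave in $\theta$. Its closure contains every $\theta$ with $\sigma_k(x;\theta)>\alpha$. Indeed, $\Lambda_k^\infty\ge0$ on $W_k(x)$ at such a $\theta$, so a short move toward the parameter of Step 1 enters $C_x$.

Let $O$ be the open set $\bigcup_xC_x$. A point in the closure of a nonempty open convex subset of $O$ is not a density point of the complement of $O$. By Lebesgue's density theorem, almost every $\theta$ with $\sup_{A\cap X_k^\circ}\sigma_k>\alpha$ lies in $O$. We may thus assume that $(\bar x,\theta)$ is strict and $\sigma_k(\bar x;\theta)>\alpha$, for some face $F$ and some $\bar x\in A\cap\operatorname{ri}F$.

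*Step 3: application of Proposition 4.2.* For a rational $\epsilon>0$, let $\theta'_x$ be the parameter with $p'=b+\gamma x+\epsilon n_F$ and $\gamma'=\gamma-\epsilon$. For small $\epsilon$, there is a closed ball $A'\subset A\cap\operatorname{ri}F$ about $\bar x$ on which $(x,\theta_x')$ is strict and $\sigma_k(x;\theta'_x)>\alpha$.

Let $w=(u,U)$ be the least-norm minimizer at $(x,\theta'_x)$. On $\mathcal R'=\mathcal R_k$, put

$$\pi(z\mid x,\xi)\ \propto\ \exp(u^TG+\langle U,S\rangle).$$

By dominated convergence, the gradient of $\Lambda_k$ at $w$ is $(\mathbb E_x^\pi[G]+p',\ \mathbb E^\pi_x[S]+\gamma'I)$, without the second component if $k=1$. By optimality, it lies in the dual cone of $W_k(x)$ and is orthogonal to $w$. Therefore

$$-\mathbb E^\pi_x[G_\theta]\in\mathcal N+\epsilon n_F\subset\operatorname{ri}\mathcal N,\qquad H(x)=\Lambda_k-\langle w,\nabla_w\Lambda_k\rangle=\sigma_k(x;\theta_x')>\alpha.$$

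These are conditions (a) and (d) of Proposition 4.2 for $G_\theta$. Condition (b) is strictness in the directions $V\times\{0\}$.

If $k=2$, optimality also gives $M(x)\succeq\epsilon I$ on $V$. Proposition 4.2 applies, and by Lemma 5.2(ii) its solutions are local minimizers.

If $k=1$, then $\pi$ depends only on $(x,p')$, so $M(x)=M_0(x,p')+\gamma I$. The mean $M_0$ exists for almost all $x$, by the first bound in (10) of the appendix. For each $(x,p')$, at most $m$ values of $\gamma$ make $M(x)$ singular. The change of variables $(x,b,\gamma)\mapsto(x,p',\gamma)$ preserves measure. By Fubini's theorem, for almost every $\theta$ condition (c) holds at almost every $x$ where $\pi$ is defined. Discard these null sets of $\theta$ for the countably many choices of $(F,\epsilon)$. Proposition 4.2 now applies. □

Let $X_1^N$ and $X_2^N$ be the sets of first-stage components of all stationary points and of all local minimizers of (2), respectively.

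**Corollary 6.1.** *Let Assumption 6.1 hold, let $\theta$ lie outside the null set of Theorem 6.2, and suppose that $X_k\subset X_k^\circ$. For every $\epsilon>0$ there are $c,\beta>0$ such that*

$$\operatorname{Prob}\{\mathbb H(X_k^N,X_k)\ge\epsilon\}\le ce^{-\beta N},\qquad\operatorname{Prob}\Big\{\Big|\frac1N\log n^N_k(X)-\max_X\sigma_k\Big|\ge\epsilon\Big\}\le ce^{-\beta N}.$$

*Let $x^N$ be the first-stage component of a point drawn uniformly from those counted by $n_k^N(X)$, defined arbitrarily if there are none. Then*

$$\operatorname{Prob}\{d(x^N,\operatorname{argmax}\sigma_k)\ge\epsilon\}\le ce^{-\beta N}.$$

**Proof.** Theorem 6.1 bounds the deviation of $X_k^N$ from $X_k$. For the reverse deviation, cover $X_k$ by finitely many open balls of radius $\epsilon/3$ centered in $X_k$. As $\sigma_k\ge0$ at the centers, Theorem 6.2(ii) with $\alpha=-1$ shows that w.o.p. each ball meets $X_k^N$.

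The second bound follows from both parts of Theorem 6.2, since the maximum of $\sigma_k$ is attained in $X_k$.

For the last bound, let $A=\{x\in X:d(x,\operatorname{argmax}\sigma_k)\ge\epsilon\}$. By upper semicontinuity, we can choose $\sup_A\sigma_k<\alpha<\alpha'<\max_X\sigma_k$. Then w.o.p. $n_k^N(A)/n_k^N(X)\le e^{-(\alpha'-\alpha)N}$. □

### 6.3. Application when second-stage costs are random.

Assumption 6.1(b) follows from a classical genericity argument (cf. Spingarn and Rockafellar [15]). Let $\xi=(\zeta,c,a)$, with cost $f_0(x,y,\zeta)-c^Ty$ and constraint functions $(g_0,h_0)(x,y,\zeta)-a$. Suppose that $(c,a)$ has a density conditional on $\zeta$.

Fix $x$, $\zeta$ and an active set $I$. The KKT equations express $c$ and the active components of $a$ as a $C^1$ function of $(y,\lambda,\mu_I)$, between spaces of equal dimension. A degenerate triple is a critical point of this map or lies in a hyperplane $\mu_j=0$. Both sets have null image, so (b) holds. Under LICQ it suffices that $c$ has a conditional density: restrict the map to the manifold on which the active constraints vanish.

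In particular, Assumption 6.1 covers nonconvex quadratic recourse over a fixed box, with a constant Hessian in $(x,y)$ and a bounded cost vector that has a density. Here $X$ is a compact polyhedron, and any polynomial first-stage cost may be added. The matrices $S$ are bounded because there are finitely many active sets.

**Example 6.1.** Let $X=[-2,2]$, let $\xi$ be uniform on $[-3,3]$, and let

$$f(x,y,\xi)=\frac{x^4}{12}-\frac{x^2}6-\frac{y^2}2+(x+\xi)y,\qquad-1\le y\le1.$$

With probability $1/3$ we have $|x+\xi|<1$. The KKT points are then the local minimizers $y=\pm1$ and the maximizer $y=x+\xi$. If $|x+\xi|>1$, the only KKT point is $y=-\operatorname{sign}(x+\xi)$. Thus every $x$ is branching. For $\theta=0$, the possible means of $G$ form the interval $(x^3-2x+[-1,1])/3$, and $S=x^2-1/3$ on $\mathcal R_2$. Hence

$$X_1=\{|x^3-2x|\le1\},\qquad X_2=X_1\cap\{|x|\ge1/\sqrt3\},\qquad\sigma_2(x)=\tfrac13\operatorname{ent}\Big(\frac{1+x^3-2x}2\Big)\ \text{ on }X_2.$$

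Second-order conditions in the second stage alone discard $y=x+\xi$ but leave $X_1$ unchanged. The first-stage condition removes a whole interval.

These sets change only slightly for small $\theta$. For almost every such $\theta$, problem (2) has $2^{N/3+o(N)}$ isolated local minimizers. They fill out the four intervals of $X_2$, and all but an exponentially small fraction lie near two points close to $\pm\sqrt2$.

### 6.4. Further remarks.

LICQ cannot be weakened to MFCQ in Theorem 6.1(ii). Take $f=y-x^2/4$ with constraints $y\ge x-\xi$, $y\ge\xi-x$ and $y\le3$, where $X=[-1,1]$ and $\xi$ is uniform on $[-1,1]$. Global minimizers of (2) converge to the minimizer $0$ of $1/2+x^2/4$. However, $q=-d^2/2$ almost surely, so $0\notin X_2$.

The exceptional set in Theorem 6.2 cannot be omitted, and linear perturbations alone do not suffice. In Example 6.1, delete the terms $x^4/12-x^2/6$ and take $\theta=(b,0)$ with $b$ small and irrational. Then $X_2\supset\{|x-3b|\le1\}$. But a local minimizer with $|x|<2$ would require $y^i=\pm1$ and $b+N^{-1}\sum_iy^i=0$, which is impossible.

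We prove no lower bound at points that are not branching. As in (4), the constants $c$ and $\beta$ are not explicit.

## Appendix

**Proof of Proposition 4.1.** Let $D_0(\xi)=\{x\in X:\mathcal K(x,\xi)\ne\mathcal R(x,\xi)\}$. Given a nonempty semialgebraic set $Y\subset X$, partition it into manifolds and choose a countable dense subset of each. Almost surely $D_0(\xi)$ misses these subsets, so $\dim(Y\cap D_0(\xi))<\dim Y$. By successive conditioning, almost surely no $m+1$ of the sets $D_0(\xi^i)$ have a common point. Fix such a sample, with $N\ge m$, and fix $\gamma$.

For every solution there is then a set $E$ of $m$ indices such that $z^i\in\mathcal R(x,\xi^i)$ for $i\notin E$. Let $C'$ bound $\|G_\theta\|$ for $\theta\in\Theta$. Using Lemma 2.1(i), partition

$$\{(x,v,(z^i)_{i\in E}):\ x\in B\cap X,\ v\in\mathcal N_X(x),\ \|v\|\le C',\ z^i\in\mathcal K(x,\xi^i)\}$$

into boundedly many manifolds $Y$. For each $Y$, form $Z$ by adjoining the coordinates $z^i\in\mathcal R(x,\xi^i)$, $i\notin E$. By the branch property, $Z$ is a manifold whose projection to $Y$ is a local diffeomorphism.

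On $Z$, put $\Psi^i=G(x,z^i,\xi^i)+\gamma x+v$ and $\Psi=N^{-1}\sum_i\Psi^i$. The solutions in $Z$ are the points of $\Psi^{-1}(-b)$. By Lemma 2.1(ii), $-b$ is a regular value for almost all $b$. For such $b$, the manifold $Z$ can contain an isolated solution only if $\dim Y=m$.

In that case, by the area formula, the contribution of $Z$ to $\int n_N(b,\gamma)\,db$ is at most

$$\int_Ze^{\sum_i\psi}\,|d\Psi_1\wedge\dots\wedge d\Psi_m|\ \le\ N^{-m}\sum_{i_1,\dots,i_m}\int_Ze^{\sum_i\psi}\,|d\Psi^{i_1}_1\wedge\dots\wedge d\Psi^{i_m}_m|.\tag{8}$$

In each term on the right, the form involves only $Y$ and the scenarios in $E'=E\cup\{i_1,\dots,i_m\}$. Sum first over the choices of $z^i$ for $i\notin E'$. Since $|E'|\le2m$, $\phi$ is bounded and $\psi$ is bounded above, the weights add up to at most $C\exp\sum_{i=1}^N\phi(\xi^i)$. The remaining integral involves at most $2m$ scenarios, so Lemma 2.1(iv) bounds it by a constant.

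There are at most $N^m$ sets $E$. Integrating also in $\gamma$, we obtain almost surely

$$\int_\Theta T_N(\theta)\,d\theta\le CN^m,\qquad\text{where }T_N(\theta)=n_N(\theta)\exp\Big(-\sum_i\phi(\xi^i)\Big).$$

Thus $\sum_{N\ge m}N^{-m-2}\,\mathbb E[T_N(\theta)]<\infty$ for almost every $\theta$. For such $\theta$ and $0<t<\alpha-\mathbb E[\phi]$,

$$\operatorname{Prob}\{n_N(\theta)>e^{\alpha N}\}\le\operatorname{Prob}\Big\{\frac1N\sum_i\phi(\xi^i)>\alpha-t\Big\}+e^{-tN}\,\mathbb E[T_N(\theta)].$$

Both terms decay exponentially. □

**Proof of Proposition 4.2.** In this proof, balls are taken in the affine hull of $F$, $S$ is restricted to $V$, and $N$ is large.

*Step 1: constants.* After replacing $A$ by a subset of positive volume, there is $\rho>0$ such that, for $x\in A$ and $u\in V$,

$$-\mathbb E_x^\pi[G]+(\rho\mathcal B\cap V^\perp)\subset\operatorname{ri}\mathcal N,\qquad\mathbb E[\max_{\mathcal R'}u^TG]\ge\rho\|u\|,\qquad\|M(x)^{-1}\|\le\frac1\rho,\qquad H(x)\ge\alpha+\rho.\tag{9}$$

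We may also assume that $A\subset B\subset B'\subset\operatorname{ri}F$, where $B$ and $B'$ are concentric closed balls and $B'$ has the larger radius. Let $\ell\ge\rho$ bound $\|G\|$, and put

$$C_0=8\ell^2/\rho,\qquad K=2C_0/\rho,\qquad\delta=K/N.$$

List the elements of $\mathcal R'(x,\xi)$ lexicographically as $z_1,z_2,\dots$, and write $G_j$, $S_j$, $\pi_j$ for the corresponding values. Let $D(\xi)$ be the set of $x\in B'$ having no neighborhood on which the number of elements is constant and every $z_j$ is continuous. These sets are closed and null, and they form a semialgebraic family. On a ball in $B'\setminus D(\xi)$, each $z_j$ is a $C^1$ branch and $G_j$ has derivative $S_j$.

Put $s(x,\xi)=\max_j\|S_j\|$ off $D(\xi)$, with an empty maximum read as $0$, and put $s=\infty$ on $D(\xi)$. For $x\in B$, let $s^*(x,\xi)$ be the supremum of $s(\cdot,\xi)$ over the closed ball $B(x,\delta)$. There are constants $C_1,C_2>0$ such that, for all $\xi\in\Xi$ and $t>0$,

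$$\int_{B'}s\,dx\le C_2,\qquad\operatorname{vol}\{x\in B:s^*>t\}\le\operatorname{vol}\{x\in B':s>t\}+C_1\delta.\tag{10}$$

The second bound is Lemma 2.1(iii). The first follows from Lemma 2.1(iv), because each entry of $S_j$ is the Jacobian determinant of the map that replaces one coordinate of $x$ by a component of $G_j$.

By dominated convergence, $T(t):=\mathbb E\int_{B'}s\,\mathbf 1_{\{s>t\}}\,dx$ tends to $0$ as $t\to\infty$. Define

$$v=\tfrac15\operatorname{vol}(A)\exp(-3C_1K/\operatorname{vol}A).$$

Choose $\tau,R>0$ such that $2T(R)+2C_1\tau<\rho v/16$. Then choose $\epsilon>0$ so small that $\kappa:=8\epsilon/\rho\le1/2$ and

$$2\epsilon+2\kappa\max\{\ell,R\}\le\rho/8,\qquad2\epsilon+\operatorname{ent}(\kappa)+\kappa\log J\le\rho/2.\tag{11}$$

Finally, write $S_j^R=S_j\mathbf 1_{\{\|S_j\|\le R\}}$.

*Step 2: many balls avoid all singularities.* Call $x\in A$ *free* if $s^*(x,\xi^i)\le\tau/\delta$ for all $i$. By (10), one scenario excludes a set of volume at most $(C_2/\tau+C_1)\delta$. The mean of this volume is at most $(\delta/\tau)T(\tau/\delta)+C_1\delta$, which is at most $2C_1\delta$ for large $N$. By independence and Jensen's inequality, the free set has mean volume at least

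$$\operatorname{vol}(A)\Big(1-\frac{2C_1K}{N\operatorname{vol}A}\Big)^N\ge5v.$$

Changing one scenario changes its volume by $O(1/N)$. By McDiarmid's inequality, w.o.p. the free set has volume at least $4v$.

*Step 3: choice of a center.* Let

$$e(x,\xi)=\max_j\sup_{x'\in B(x,\delta)}\|S_j(x',\xi)-S_j^R(x,\xi)\|$$

if $s^*(x,\xi)\le\tau/\delta$, and let $e(x,\xi)=0$ otherwise. We show that w.o.p. some free point $x_0$ has the following three properties.

(P1) $\mathbb E[s(x_0,\xi)\mathbf 1_{\{s>R\}}]\le\rho/8$.

(P2) $N^{-1}\sum_ie(x_0,\xi^i)\le\rho/8$.

(P3) All the sets $\mathcal R'(x_0,\xi^i)$ are nonempty. At $x_0$, the sample averages of $\sum_j\pi_jG_j$, $\sum_j\pi_jS_j^R$ and $-\sum_j\pi_j\log\pi_j$ are within $\epsilon$ of their means. The sample average of $\max_ju^TG_j$ is at least $\rho/2$ for every unit vector $u\in V$.

By Step 2, it suffices to show that w.o.p. each property fails on a subset of $A$ of volume at most $v$. For (P1), Markov's inequality bounds this volume by $8T(R)/\rho\le v$.

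For (P2), note that $e\mathbf 1_{\{s^*\le R\}}$ is at most $2R$ and tends to $0$ pointwise as $\delta\to0$. On $\{s^*>R\}$ we have $e\le2s^*$. By (10),

$$\int_{B\cap\{R<s^*\le\tau/\delta\}}s^*\,dx\le R\operatorname{vol}\{s^*>R\}+\int_R^{\tau/\delta}\operatorname{vol}\{s^*>t\}\,dt\le\int_{B'\cap\{s>R\}}s\,dx+C_1\tau.$$

Hence $\int_Be(x,\xi)\,dx$ is bounded uniformly in $\xi$ and $N$, and for large $N$ its mean is less than $\rho v/16$. By Hoeffding's inequality, its sample average is at most $\rho v/8$ w.o.p. Markov's inequality then gives the claim for (P2).

Property (P3) involves only bounded variables. By Hoeffding's inequality and a finite net of vectors $u$, it fails at a given point with exponentially small probability, uniformly over $A$. Fubini's theorem and Markov's inequality give the claim for (P3).

*Step 4: many patterns with residual $O(1/N)$.* Fix the sample and such a point $x_0$, and write $G_{ij}=G_j(x_0,\xi^i)$. A *pattern* is a choice of labels $(j_1,\dots,j_N)$. Draw the labels independently according to $\pi(\cdot\mid x_0,\xi^i)$. The variables $G_j$, $S_j^R$ and $\log\pi_j$ have variances bounded in terms of $\ell$, $R$, $J$ and $m$. By (P3) and Chebyshev's inequality, with probability at least $1/2$ both of the following hold:

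- the averages of $G$ and $S^R$ over the pattern are within $2\epsilon$ of $\mathbb E^\pi_{x_0}[G]$ and $\mathbb E_{x_0}^\pi[S^R]$;
- the pattern has probability at most $e^{-N(H(x_0)-2\epsilon)}$.

There are therefore at least $\frac12e^{N(H(x_0)-2\epsilon)}$ such patterns.

Take one of them, and let $r=\Pi\sum_iG_{ij_i}$. Since $\Pi\,\mathbb E^\pi_{x_0}[G]=0$, we have $\|r\|\le2\epsilon N$. If $\|r\|>C_0$, put $u=r/\|r\|$. By (P3),

$$\sum_i\max_ju^T(G_{ij_i}-G_{ij})=\|r\|+\sum_i\max_j(-u)^TG_{ij}\ge N\rho/2.$$

So changing one label adds to $r$ a vector $\Delta$ with $u^T\Delta\le-\rho/2$ and $\|\Delta\|\le2\ell$. Then

$$\|r+\Delta\|^2\le\|r\|^2-\rho\|r\|+4\ell^2\le(\|r\|-\rho/4)^2.$$

After at most $\kappa N$ such changes, we reach a *corrected* pattern with $\|r\|\le C_0$. By (11), its averages of $G$ and $S^R$ are within $\rho/8$ of $\mathbb E^\pi_{x_0}[G]$ and $\mathbb E_{x_0}^\pi[S^R]$.

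At most $e^{N(\operatorname{ent}(\kappa)+\kappa\log J)}$ patterns differ from a given one in at most $\kappa N$ places. By (9) and (11), the number of distinct corrected patterns is at least $\frac12e^{N(\alpha+\rho/2)}$, which exceeds $e^{\alpha N}$.

*Step 5: exact solutions.* For a corrected pattern, put $\bar G(x)=N^{-1}\sum_iG_{j_i}(x,\xi^i)$. As $x_0$ is free, $\bar G$ is $C^1$ on $B(x_0,\delta)$. By (P1), (P2) and Step 4, on this ball

$$\|\Pi\nabla\bar G-M(x_0)\|\le3\rho/8,\qquad\|\nabla\bar G\|\le R+\rho/8.\tag{12}$$

The map $x\mapsto x-M(x_0)^{-1}\Pi\bar G(x)$ therefore has Lipschitz constant at most $1/2$. It moves $x_0$ by at most $C_0/(\rho N)=\delta/2$. So it has a fixed point $x\in B(x_0,\delta)$, at which $\bar G(x)\in V^\perp$. Moreover,

$$\|\bar G(x)-\mathbb E^\pi_{x_0}[G]\|\le\rho/8+\delta(R+\rho/8)<\rho.$$

By (9), $-\bar G(x)\in\operatorname{ri}\mathcal N$. Thus $x$ and the points $z_{j_i}(x,\xi^i)$ solve (3).

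Any nearby solution uses the same branches. By §2.1, it also lies in $F$. It then coincides with our solution, because $\Pi\nabla\bar G$ is invertible. So the solution is isolated. Distinct patterns give distinct solutions, since different labels at the same $x$ denote different points. Finally, if $M(x_0)$ is symmetric and positive definite, then $M(x_0)\succeq\rho I$, and (12) gives the last assertion. □

## References

[1] Auffinger, A., G. Ben Arous, J. Černý. 2013. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* **66**(2) 165–201.

[2] Aumann, R. J. 1965. Integrals of set-valued functions. *J. Math. Anal. Appl.* **12** 1–12.

[3] Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer, Berlin.

[4] Chen, X., A. Shapiro, H. Sun. 2019. Convergence analysis of sample average approximation of two-stage stochastic generalized equations. *SIAM J. Optim.* **29**(1) 135–161.

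[5] Dembo, A., O. Zeitouni. 1998. *Large Deviations Techniques and Applications*. Springer, New York.

[6] Fiacco, A. V. 1976. Sensitivity analysis for nonlinear programming using penalty methods. *Math. Programming* **10** 287–311.

[7] Le, T. 2026. Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035.

[8] Liu, Y., W. Römisch, H. Xu. 2014. Quantitative stability analysis of stochastic generalized equations. *SIAM J. Optim.* **24**(1) 467–497.

[9] McDiarmid, C. 1989. On the method of bounded differences. *Surveys in Combinatorics*. Cambridge University Press, 148–188.

[10] Mei, S., Y. Bai, A. Montanari. 2018. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46**(6A) 2747–2774.

[11] Nocedal, J., S. J. Wright. 1999. *Numerical Optimization*. Springer, New York.

[12] Ralph, D., H. Xu. 2011. Convergence of stationary points of sample average two-stage stochastic programs: A generalized equation approach. *Math. Oper. Res.* **36**(3) 568–592.

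[13] Rosinberg, M. L., T. Munakata. 2009. Hysteresis and complexity in the zero-temperature mean-field RFIM: The soft-spin version. arXiv:0901.4852.

[14] Shapiro, A., H. Xu. 2007. Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. *J. Math. Anal. Appl.* **325**(2) 1390–1399.

[15] Spingarn, J. E., R. T. Rockafellar. 1979. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4**(4) 425–430.

[16] Starr, R. M. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica* **37**(1) 25–38.

[17] Tian, L., J. O. Royset. 2025. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

[18] Tian, L., J. O. Royset. 2026. Lipschitzian SLLNs for random functions. arXiv:2607.20411.

[19] van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

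[20] Wang, P., M. Díaz, L. Jiang. 2026. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

[21] Wongkew, R. 1993. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* **159**(1) 177–184.
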